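# Cost-Optimal D2D Caching with a Bounded Number of Encoded Segments: Hardness, Rounding, and a Sharp Approximation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cost-optimal caching problem (COCP) of Deng, Ahani, Fan, and Yuan, mobile users store distinct segments from a finite pool for each file. We study what fraction of the optimal caching gain, that is, the cost saved relative to empty caches, is attainable in polynomial time. Suppose that each file has at most $n$ encoded segments and is recovered from at most $S$ of them, and that each cache holds at least $C$ segments, where $S,n,C$ are constants. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we prove that for fixed $S$ the smallest achievable relative loss is $(1+o(1))\sqrt{S/(2\pi C)}$ as $C$ and $n/C$ tend to infinity. For fixed $S$ and all sufficiently large $n$ and $C$, the loss is $\Theta(\sqrt{\min(n,C)}/C)$. The lower bound allows user-dependent request probabilities, as the original model does, and holds whenever a device-to-device (D2D) segment is cheaper than a network segment. The upper bound comes from rounding a configuration linear program. In contrast, for every $n\ge2$ and every $C$, the two original approaches can lose a constant fraction of the gain and almost all of it, respectively.

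## I. Introduction

### A. Motivations

Deng, Ahani, Fan, and Yuan [1] formulated COCP for users who exchange file segments at Poisson contacts. A distinctive part of their model is a limit on the total number of cached segments of each file, which keeps a user from collecting the same segment twice. They proved that COCP is NP-hard and proposed two approaches. The first is an integer linear approximation, ACOCP, which also bounds the optimum. The second is a mobility aware user-by-user algorithm, MAUU. Both are close to optimal in their simulations, but neither has an a priori guarantee.

The segment limit changes the complexity of the problem. In the simulations of [1], no file has more than twelve encoded segments, so a file reaches only a bounded number of caches. The best placement of a single file can then be found by enumeration, and the remaining difficulty is the competition among files for cache space. This raises two questions:

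- How close to the optimum can a polynomial-time algorithm get when the segment pools are bounded?
- Do ACOCP and MAUU reach this limit?

### B. Existing Studies

The related work concerns either cache placement or general allocation problems.

For cache placement, Wang et al. [2] considered the same contact model with rateless codes and no D2D charge. They maximize a monotone submodular function over a matroid and obtain ratio $1/2$ by a greedy algorithm. The algorithm of [3] raises this to $1-1/e$. These arguments do not cover COCP, where the segment limit adds a second family of constraints and the D2D charge destroys monotonicity. A delay version of the model was studied in [4]. We are not aware of a published approximation threshold for COCP with bounded pools.

For allocation problems, rounding a configuration linear program by means of supporting prices is a method of Dobzinski and Schapira [5] and Feige [6]. The factor $1-1/\sqrt{2\pi C}$ for a resource with $C$ units appears in Yan's work on the correlation gap [7]. Our algorithm combines these ideas with bitwise rounding [8] and the Gram–Schmidt walk [9].

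The closest lower bound is due to Barman, Fawzi, and Fermé [10]. Extending Feige's partition systems [11], they proved that $1-\ell^\ell e^{-\ell}/\ell!$ is the approximation threshold for covering elements up to $\ell$ times. Charikar, Newman, and Nikolov [12] obtained square-root hardness for discrepancy from parallel copies of a hard instance. We use both partition systems and parallel copies.

Those results do not directly give a sharp bound for caching. In them, a solution selects among prescribed sets or signs. A file can instead move single segments from crowded caches to caches with spare room, or spread its segments over several patterns. Such freedom can be useful: with one copy of each item, Feige and Vondrák [13] showed that submodular utilities admit a ratio strictly better than the $1-1/e$ of independent rounding.

### C. Our Contributions

We measure performance by the caching gain and treat $S,n,C$ as constants.

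First, we prove a hardness bound with an asymptotically exact constant (Theorem 1). This is the main contribution. The reduction arranges the caches so that a file can move a segment usefully only between caches that are almost equally congested. It then uses the segment limit to penalize these moves. Like the reduction in [1], it uses user-dependent request probabilities.

Second, we give a polynomial-time bound on the optimum and a rounding algorithm (Theorem 2). For fixed $S$, and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, its loss has the optimal order for large $n$ and $C$. Its leading constant is optimal as $C$ and $n/C$ grow (Theorem 3).

Third, we construct instances on which the losses of ACOCP and MAUU stay bounded away from zero for every cache size (Theorem 4).

Section II states the model, and Section III proves the hardness result. Sections IV and V develop the bound and the algorithm. Section VI derives the threshold and compares the approaches. Section VII concludes.

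## II. System Model

### A. System Scenario

We use the model of [1]. There are $U$ users, and user $i$ can store $C_i$ segments. Before the deadline $T_{\rm D}$, users $i$ and $j$ meet $M_{ij}$ times. The counts of different pairs are independent Poisson variables with means $\lambda_{ij}T_{\rm D}$. One contact carries at most $B\ge1$ segments.

We write $[m]=\{1,\dots,m\}$ and $z^+=\max(z,0)$.

### B. Caching Placement

There are $F$ files. File $f$ has $n_f$ encoded segments, and any $S_f\le n_f$ of them recover it. In [1], these numbers are called $S^f_{\max}$ and $S^f_{\rm rec}$. User $i$ requests $f$ with probability $P_{fi}$ and stores $x_{fi}$ of its segments. A placement $x$ is feasible if

$$
\sum_f x_{fi}\le C_i,\qquad \sum_i x_{fi}\le n_f,\qquad x_{fi}\in\mathbb Z_{\ge0}. \tag{1}
$$

### C. Cost Model

When user $i$ requests $f$, it receives $X_{fi}=\sum_{j\ne i}\min(BM_{ij},x_{fj})$ segments from other users, at price $\delta_{\rm D}$ each. It downloads any missing segments from the network, at price $\delta_{\rm N}$ each. We assume $\delta_{\rm N}>\delta_{\rm D}\ge0$. The expected cost per user is

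$$
\Delta(x)=\frac1U\sum_{f,i}P_{fi}\,\mathbb E\big[\delta_{\rm D}X_{fi}+\delta_{\rm N}(S_f-x_{fi}-X_{fi})^+\big].
$$

This cost can be evaluated in polynomial time by convolution [1, Appendix B]. We ignore the exponentially small additive error from evaluating Poisson probabilities in finite precision.

## III. Problem Formulation and Complexity Analysis

### A. Problem Formulation

COCP minimizes $\Delta$ subject to (1). Equivalently, it maximizes the *caching gain*

$$
\Gamma(x)=U\big(\Delta(0)-\Delta(x)\big)=\sum_f\Gamma_f(x_f),
$$

where $x_f=(x_{fi})_i$ and

$$
\Gamma_f(x_f)=\sum_iP_{fi}\,\mathbb E\big[\delta_{\rm N}\min(S_f,x_{fi}+X_{fi})-\delta_{\rm D}X_{fi}\big]. \tag{2}
$$

Let $\Gamma^*$ and $\Delta^*$ be the optimal values. Lowering an entry $x_{fi}>S_f$ to $S_f$ never decreases the gain, so we always assume $x_{fi}\le S_f$.

For constants $S\le\min(n,C)$, let $\mathrm{COCP}(S,n,C)$ be the class of instances with $S_f\le S$, $n_f\le n$, and $C_i\ge C$ for all $f,i$. The numbers of users and files are unrestricted. An algorithm has *loss at most* $\beta$ if its output is always feasible and satisfies $\mathbb E\,\Gamma(x)\ge(1-\beta)\Gamma^*$ on every instance of the class.

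### B. Complexity Analysis

**Theorem 1.** For every $S\ge1$ and $\varepsilon\in(0,1)$, there is an integer $K=K(S,\varepsilon)$ with the following property. Fix integers $m\ge K$, $C\ge mS$, and $B\ge1$, and prices $\delta_{\rm N}>\delta_{\rm D}\ge0$. Put

$$
\beta_0=(1-\varepsilon)\frac{S\sqrt m}{\sqrt{2\pi}\,C}.
$$

On $\mathrm{COCP}(S,Km,C)$, it is NP-hard to approximate $\Gamma^*$ within factor $1-\beta_0$, even if all caches have size exactly $C$. If $\delta_{\rm D}>0$, it is also NP-hard to approximate $\Delta^*$ within factor $1+(\delta_{\rm N}/\delta_{\rm D}-1)\beta_0$.

The proof uses two lemmas. The first is a standard multipartite form of Label Cover.

**Lemma 1.** For every $k\ge2$, there are constants $q,q',d$ such that the following problem is NP-hard. The input has a vertex set $V$, partitioned into classes $V_s$ for $s\in\mathbb Z_k$, and a list $E$ of tests $e=(u_s)_{s\in\mathbb Z_k}$ with $u_s\in V_s$. Each vertex lies in exactly $d$ tests. Each test has maps $\pi_{e,s}:[q]\to[q']$. Its *values* under a labeling $\sigma:V\to[q]$ are the $k$ numbers $\pi_{e,s}(\sigma(u_s))$. The task is to distinguish two cases:

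- **Yes:** some labeling makes the $k$ values equal in every test.
- **No:** under every labeling, the $k$ values are pairwise distinct in at least a $1-1/k$ fraction of the tests.

*Proof:* We use the following consequence of the PCP theorem and parallel repetition, applied to 3SAT-5 [11], [14]. For every $\delta>0$, there are constants $q,q',d_1,d_2$ as follows. Given a bipartite graph with left degree $d_1$, right degree $d_2$, and a map $[q]\to[q']$ on each edge, it is NP-hard to distinguish whether all edges, or at most a $\delta$ fraction, can be satisfied. An edge is satisfied if its map sends the left label to the right label.

Take $\delta=k^{-3}$, and let each $V_s$ be a copy of the left side. Make one test for each right vertex and each $k$-tuple of its neighbors, with the corresponding edge maps. Then $d=d_1d_2^{k-1}$, and the Yes case is immediate.

In the No case, fix $\sigma$ and positions $s\ne s'$. Label each right vertex by projecting the $V_{s'}$-label of a random neighbor. Together with the $V_s$-labels, this satisfies an expected fraction of edges equal to the fraction of tests whose values at $s$ and $s'$ agree. That fraction is therefore at most $\delta$. A union bound over the pairs finishes the proof. $\square$

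The second lemma describes the caches attached to one test. The function $L$ will be the load on a cache, and $p$ will be a congestion price. The price captures almost all of the overload while varying little between adjacent caches.

**Lemma 2.** Fix integers $k,q'\ge2$ and $\zeta\in(0,1)$, and put $\xi=1/k$. There are integers $g,K_0$ such that, for every $m\ge K_0$, there exist a map $\gamma:[m]\to[g]$ and a list $\Omega$ of $K_0m$ maps $\omega:[m]\times[q']\to\mathbb Z_k$ with the following property.

For any array $(b_{t,s})\in[q']^{[m]\times\mathbb Z_k}$, let $\nu$ be the fraction of rows $t$ with $k$ distinct entries. For $\omega\in\Omega$ and $c\in\mathbb Z_k^g$, define

$$
L(\omega,c)=\big|\{(t,s):\ \omega(t,b_{t,s})+c_{\gamma(t)}=s\}\big|. \tag{3}
$$

Then there is a function $p:\Omega\times\mathbb Z_k^g\to[0,1]$ such that

1. $|p(\omega,c)-p(\omega,c')|\le\zeta$ whenever $c$ and $c'$ differ in one coordinate;
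2. the average of $p\cdot(L-m)$ over $\Omega\times\mathbb Z_k^g$ is at least $\sqrt m\,(\nu/\sqrt{2\pi}-5\xi)$.

*Proof:* See Appendix A. $\square$

*Proof of Theorem 1:* Put $k=\lceil20/\varepsilon\rceil$ and $\xi=1/k$, and take $q,q',d$ from Lemma 1. Put

$$
\zeta=\xi^2\,4^{-Sq},
$$

take $g,K_0$ from Lemma 2, and let $K=9SdK_0k^{g-1}$. None of these constants depends on $m$ or $C$. Since $m$ is fixed, $\gamma$ and $\Omega$ are fixed finite objects.

We first build a system of weighted requests, and convert it into a COCP instance at the end.

**Step 1: Caches and files.** Create a *helper* with cache size $C$ for every triple $j=(e,\omega,c)\in E\times\Omega\times\mathbb Z_k^g$. Let $J$ be the number of helpers.

Create a *main file* $f=(t,u)$ for every $t\in[m]$ and $u\in V$. Suppose $u\in V_s$, and let $H_f$ be the set of helpers whose test contains $u$. Each label $a\in[q]$ defines a *pattern*

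$$
H_f(a)=\{(e,\omega,c)\in H_f:\ \omega(t,\pi_{e,s}(a))+c_{\gamma(t)}=s\}.
$$

A *line* of $f$ is a set of $k$ helpers in $H_f$ that differ only in the coordinate $c_{\gamma(t)}$. The lines partition $H_f$, and every line meets every pattern exactly once. The number of lines is $N=dK_0mk^{g-1}$. Since $d|V|=k|E|$, we have $|V|N=J$.

Set $S_f=S$ and $n_f=9SN=Km$. For each main file $f$ and label $a$, create a group $A_f(a)$ of $8SN$ new users with cache size $C$, called *anchors*. Finally, give each helper $C-mS$ private *filler files*, with $S_f=n_f=1$.

**Step 2: Requests.** A request $r$ has a file $f(r)$, a weight $w_r$, and a set $\mathcal N_r$ of neighbors. There are three types.

- *Line requests.* Each line of a main file $f$ is the neighbor set of a request for $f$ with weight $1$.
- *Link requests.* Fix a main file $f$ and a helper $j\in H_f$. Choose an $S$-subset of $A_f(a)$ for every label $a$ with $j\notin H_f(a)$. These subsets, together with $j$, form the neighbor set of a request for $f$. Include all possible choices, with equal weights summing to $\xi^2$. We call them the link requests of $(f,j)$.
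- *Filler requests.* Each filler file of helper $j$ has one request, with weight $1$ and neighbor set $\{j\}$.

The total demand is

$$
W=\sum_rw_rS_{f(r)}=mSJ+\xi mSJ+(C-mS)J\le(1+\xi)CJ. \tag{4}
$$

The *deficit* of a placement is

$$
D(x)=\sum_rw_r\Big(S_{f(r)}-\sum_{j\in\mathcal N_r}x_{f(r),j}\Big)^+.
$$

**Step 3: The Yes case.** Let $\sigma$ be a labeling as in the Yes case. For $f=(t,u)$, put $S$ segments at every helper of $H_f(\sigma(u))$, and one segment at every anchor of $A_f(\sigma(u))$. This uses exactly $9SN$ segments. Put each filler file at its helper.

Consider a helper $(e,\omega,c)$ and an index $t$. All values of $e$ equal some $b$, and exactly one position $s$ satisfies $\omega(t,b)+c_{\gamma(t)}=s$. The helper therefore holds $mS$ main segments and $C-mS$ fillers, so the placement is feasible.

The neighbors of every request $r$ hold *exactly* $S_{f(r)}$ segments of its file. This is clear for line and filler requests. A link request of $(f,j)$ finds its segments at $j$ if $j\in H_f(\sigma(u))$. Otherwise it finds them at its $S$ anchors in $A_f(\sigma(u))$. In both cases, its other neighbors hold none.

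**Step 4: The No case.** Let $x$ be any feasible placement. Call an anchor of $f$ occupied if it stores a segment of $f$. For $f=(t,u)$, let $\sigma_t(u)$ be a label whose anchor group has the most occupied anchors. Call the helpers of $H_f(\sigma_t(u))$ *nominal* for $f$.

By the segment limit, every other anchor group of $f$ has at most $9SN/2$ occupied anchors. A uniform $S$-subset of such a group avoids all of them with probability at least

$$
\Big(\frac{7SN/2-S}{8SN}\Big)^S\ge4^{-S}.
$$

If $j$ is nominal for $f$, the link requests of $(f,j)$ use only these other groups. At least a $4^{-Sq}$ fraction of them thus find no segment at any anchor. Their contribution to $D(x)$ is at least

$$
\zeta\,(S-x_{fj}). \tag{5}
$$

For each test $e=(u_s)_s$, apply Lemma 2 to the array $b_{t,s}=\pi_{e,s}(\sigma_t(u_s))$. This gives every helper $j$ a load $L_j$ and a price $p_j$. By (3), $L_j$ is the number of main files for which $j$ is nominal. Applying the No condition to each labeling $\sigma_t$ shows that the average of $\nu$ over the tests is at least $1-\xi$. Hence

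$$
\sum_jp_j(L_j-m)\ge J\sqrt m\Big(\frac1{\sqrt{2\pi}}-6\xi\Big). \tag{6}
$$

Now fix a line $\ell$ of $f$, and let $j^*$ be its nominal helper. Put

$$
h=S-x_{fj^*}\ge0,\qquad y=\sum_{j\in\ell\setminus\{j^*\}}x_{fj},\qquad y'=\min(y,h).
$$

All prices on $\ell$ are at least $(p_{j^*}-\zeta)^+$. It follows that

$$
Sp_{j^*}-\sum_{j\in\ell}p_jx_{fj}\ \le\ p_{j^*}h-(p_{j^*}-\zeta)y'\ \le\ (h-y)^++\zeta h. \tag{7}
$$

The first term on the right is the deficit of the line request. By (5), the second is at most the deficit of the link requests of $(f,j^*)$. Likewise, a filler file $f$ of helper $j$ has deficit $1-x_{fj}\ge p_j(1-x_{fj})$.

Sum these inequalities over all lines of all main files and over all fillers. No request is counted twice. Using the helpers' capacity constraints, we obtain

$$
D(x)\ \ge\ \sum_jp_j\Big(SL_j+C-mS-\sum_fx_{fj}\Big)\ \ge\ S\sum_jp_j(L_j-m).
$$

By (4) and (6), every feasible placement satisfies $D(x)\ge GW$, where

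$$
G=\frac{S\sqrt m\,(1/\sqrt{2\pi}-6\xi)}{(1+\xi)C}\ \ge\ (1-17\xi)\frac{S\sqrt m}{\sqrt{2\pi}\,C}\ >\ \beta_0. \tag{8}
$$

**Step 5: Conversion to COCP.** Let $\tau>0$ be a small constant, and let $Q$ be an integer such that all $Qw_r$ are integers. Replace request $r$ by $Qw_r$ users, called *requesters*. Each has cache size $C$ and requests $f(r)$ with probability one. It meets each user in $\mathcal N_r$ at a constant rate large enough that $\Pr(M_{ij}\ge S)\ge1-\tau$. All other contact rates are zero. Helpers and anchors request one common dummy file with $S_f=n_f=1$.

Write $\Theta=(\delta_{\rm N}-\delta_{\rm D})QW$. In the placement of Step 3, a requester of $f$ has $X_{fi}\le S_f$ and $\mathbb EX_{fi}\ge(1-\tau)S_f$. Thus, in the Yes case,

$$
\Gamma^*\ge(1-\tau)\Theta.
$$

For the No case, call a user exceptional if it is a helper, an anchor, or a requester that stores part of its requested file. By (1), the number of exceptional users has a polynomial bound $Z$ that does not depend on $Q$. Each contributes at most $\delta_{\rm N}S$ to (2). Every other requester contributes at most

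$$
(\delta_{\rm N}-\delta_{\rm D})\min\Big(S_{f(r)},\sum_{j\in\mathcal N_r}x_{f(r),j}\Big).
$$

Choose $Q$ polynomially large, so that $\delta_{\rm N}SZ\le\tau\Theta$. Then, in the No case,

$$
\Gamma^*\le(1-G+\tau)\Theta.
$$

The reduction takes polynomial time. By (8), a small enough $\tau$ gives the claimed gap for $\Gamma^*$.

Finally, $\delta_{\rm N}QW\le U\Delta(0)\le\delta_{\rm N}QW+\tau\Theta$. Hence $U\Delta^*$ is at most $\delta_{\rm D}QW+2\tau\Theta$ in the Yes case, and at least $\delta_{\rm D}QW+(G-\tau)\Theta$ in the No case. If $\delta_{\rm D}>0$, the ratio of these bounds tends to $1+(\delta_{\rm N}/\delta_{\rm D}-1)G$ as $\tau\to0$. This proves the second claim. $\square$

## IV. Configuration Bound Approach

ACOCP keeps the cache constraints exact and replaces each random number of received segments by its mean. We instead evaluate each file exactly and impose the cache constraints in expectation.

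A *configuration* of file $f$ is a vector $y\in\{0,\dots,S_f\}^U$ with $\sum_jy_j\le n_f$. Each file has at most $(U+1)^n$ configurations. Consider the linear program

$$
\begin{aligned}
\Gamma^{\rm LP}=\max_{z\ge0}\quad&\sum_{f,y}z_{fy}\,\Gamma_f(y)\\
\text{s.t.}\quad&\sum_yz_{fy}=1\quad\text{for all }f,\\
&\sum_{f,y}z_{fy}\,y_j\le C_j\quad\text{for all }j.
\end{aligned} \tag{9}
$$

For fixed $n$, it has polynomial size. Every feasible placement is an integer solution, so $\Gamma^{\rm LP}\ge\Gamma^*$. Equivalently, $\Delta(0)-\Gamma^{\rm LP}/U$ is a lower bound on the minimum cost.

To round (9), we divide the gain of a configuration among its users. Let $y|_A$ be $y$ with the entries outside $A$ set to zero, and define

$$
w_{fyj}=\Gamma_f(y|_{[j]})-\Gamma_f(y|_{[j-1]}).
$$

**Lemma 3.** We have $\sum_jw_{fyj}=\Gamma_f(y)$. For every set $A$ of users, $\Gamma_f(y|_A)\ge\sum_{j\in A}w_{fyj}$.

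*Proof:* The first sum telescopes. For the second claim, fix a user $i$ and all contact counts. Put $h_i=y_i$, and $h_j=\min(BM_{ij},y_j)$ for $j\ne i$. At $y|_A$, the bracket in (2) equals

$$
\delta_{\rm N}\min\Big(S_f,\sum_{j\in A}h_j\Big)-\delta_{\rm D}\sum_{j\in A\setminus\{i\}}h_j.
$$

This is submodular in $A$, and hence so is $\Gamma_f(y|_A)$. The marginal gain of $j$ on top of $A\cap[j-1]$ is therefore at least $w_{fyj}$. Summing over $j\in A$ proves the claim. $\square$

## V. Configuration Rounding Algorithm

**Theorem 2.** For fixed $n$, the following hold on $\mathrm{COCP}(S,n,C)$.

(a) A deterministic polynomial-time algorithm finds a feasible $x$ with

$$
\Gamma(x)\ge\Big(1-\frac1{\sqrt{2\pi\lfloor C/S\rfloor}}-\frac{S-1}C\Big)\Gamma^{\rm LP}.
$$

(b) A randomized polynomial-time algorithm finds a feasible $x$ with

$$
\mathbb E\,\Gamma(x)\ge\Big(1-\frac{41\sqrt{nS}}C\Big)\Gamma^{\rm LP}.
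$$

Both algorithms select one configuration per file and then trim each cache separately.

### A. Trimming for One User

Let $z$ be feasible for (9). Suppose that file $f$ selects configuration $y$ with probability $z_{fy}$, with arbitrary dependence between files. If $y_j>0$, this selection offers user $j$ a *block* of size $y_j$ and density $w_{fyj}/y_j$.

User $j$ considers its blocks of positive density in decreasing order of density. It keeps them until the next block does not fit, and discards all other blocks. The result is feasible.

For $v>0$, let $\Lambda_j(v)$ be the total size of the blocks offered to $j$ with density above $v$. Put $\mu_j(v)=\mathbb E\Lambda_j(v)$, which is at most $C_j$.

**Lemma 4.** The trimmed placement satisfies

$$
\Gamma(x)\ge\Big(1-\frac{S-1}C\Big)\Psi,\qquad \Psi=\sum_j\int_0^\infty\min(\Lambda_j(v),C_j)\,dv. \tag{10}
$$

Suppose moreover that, for some $\beta\le1$,

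$$
\mathbb E(\Lambda_j(v)-C_j)^+\le\beta\,\mu_j(v)\quad\text{for all }j,v. \tag{11}
$$

Then $\mathbb E\Psi\ge(1-\beta)\sum_{f,y}z_{fy}\Gamma_f(y)$.

*Proof:* Blocks have size at most $S$. Among the blocks with density above $v$, user $j$ therefore keeps either all of them or a total size of at least $C_j-S+1$. The integral of the kept size over $v$ equals the sum of $w_{fyj}$ over the kept blocks. Lemma 3 now gives (10).

Under (11), we have $\mathbb E\min(\Lambda_j(v),C_j)\ge(1-\beta)\mu_j(v)$. Moreover,

$$
\sum_j\int_0^\infty\mu_j(v)\,dv=\sum_{f,y,j}z_{fy}w_{fyj}^+\ge\sum_{f,y}z_{fy}\Gamma_f(y).\qquad\square
$$

### B. Selecting the Configurations

*Proof of Theorem 2:* For (a), take an optimal $z$ and let the files select independently. Fix $j$ and $v$, and abbreviate $\Lambda=\Lambda_j(v)$ and $\mu=\mu_j(v)$. Then $\Lambda$ is a sum of independent variables in $[0,S]$.

In the convex order, a variable in $[0,S]$ with mean $Su$ is dominated by $S\cdot\mathrm{Ber}(u)$, which is dominated by $S\cdot\mathrm{Poi}(u)$. This order is preserved by independent sums; see [10, Lemma 2.2]. Thus

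$$
\mathbb E(\Lambda-C_j)^+\le\phi(\mu/S),\qquad \phi(u)=\mathbb E\big(S\cdot\mathrm{Poi}(u)-C_j\big)^+.
$$

The function $\phi$ is convex, because its second derivative is the expected second difference of a convex function. Since $\phi(0)=0$, we get $\phi(\mu/S)\le(\mu/C_j)\,\phi(C_j/S)$.

Put $u=C_j/S$ and $m=\lfloor u\rfloor$. A telescoping sum gives $\mathbb E(\mathrm{Poi}(u)-u)^+=u\Pr(\mathrm{Poi}(u)=m)$. By Stirling's inequality,

$$
\frac{\phi(C_j/S)}{C_j}=\frac{u^me^{-u}}{m!}\le\frac{m^me^{-m}}{m!}\le\frac1{\sqrt{2\pi m}}.
$$

Hence (11) holds with $\beta=1/\sqrt{2\pi\lfloor C/S\rfloor}$, and Lemma 4 gives (a) in expectation.

The integrands in (10) have polynomially many possible breakpoints. The law of each $\Lambda_j(v)$ is a convolution on $\{0,\dots,FS\}$. Conditional expectations of $\Psi$ can therefore be computed in polynomial time. Fixing the files one at a time, without decreasing this expectation, makes the algorithm deterministic.

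Part (b) uses a correlated selection and is proved in Appendix B. $\square$

### C. Algorithm Summary

**Algorithm 1: Configuration rounding**

1. List the configurations of each file, and compute $\Gamma_f(y)$ and $w_{fyj}$.
2. Solve (9).
3. Select one configuration per file, using Section V-B or Appendix B, whichever has the better guarantee.
4. Trim each cache as in Section V-A, and return the placement.

## VI. Performance Evaluations

All evaluations in this section are analytical and concern the worst case.

### A. The Approximation Threshold

Fix $B$ and the prices. Let $\beta^*(S,n,C)$ be the infimum of the losses of randomized polynomial-time algorithms on $\mathrm{COCP}(S,n,C)$.

**Theorem 3.** Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

(a) For every $S$ and $\varepsilon\in(0,1)$, there is $K_1$ such that, for all $C\ge K_1$ and $n\ge K_1C$,

$$
(1-\varepsilon)\sqrt{\frac S{2\pi C}}\ \le\ \beta^*(S,n,C)\ \le\ (1+\varepsilon)\sqrt{\frac S{2\pi C}}.
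$$

(b) There are absolute constants $c_0>0$ and $n_0$ such that, whenever $\min(n,C)\ge\max(n_0,S)$,

$$
c_0\frac{\sqrt{\min(n,C)}}C\ \le\ \beta^*(S,n,C)\ \le\ 41\,\frac{\sqrt{S\min(n,C)}}C.
$$

For deterministic algorithms, (a) holds under $\mathrm P\ne\mathrm{NP}$.

*Proof:* Suppose an algorithm has loss at most $\beta<\beta_0$ on the instances of Theorem 1. By Markov's inequality for $\Gamma^*-\Gamma(x)$, it attains gain $(1-\beta_0)\Gamma^*$ with probability at least $1-\beta/\beta_0$. Repeating it and evaluating the gains distinguishes the Yes and No cases. Thus Theorem 1 bounds $\beta^*$ from below.

For (a), apply Theorem 1 with accuracy $\varepsilon/2$ and $m=\lfloor C/S\rfloor$, and apply Theorem 2(a). As $C\to\infty$, both $S\sqrt m/C$ and $1/\sqrt m$ are asymptotic to $\sqrt{S/C}$, while $(S-1)/C$ is of lower order. The algorithm of Theorem 2(a) is deterministic, which gives the last statement.

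For the lower bound in (b), take $K=K(1,1/2)$ and $n_0=K^2$. Apply Theorem 1 with $S=1$ and $m=\lfloor\min(n,C)/K\rfloor$. The resulting instances belong to $\mathrm{COCP}(S,n,C)$ for every $S$.

For the upper bound in (b), use Theorem 2(b) if $n\le C$. Otherwise use Theorem 2(a), whose loss is at most $2\sqrt{S/C}$. $\square$

Theorem 1 concerns the optimal value itself. It therefore also limits every polynomial-time benchmark, whether or not the benchmark produces a placement. Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time bound improves on the leading term of the worst-case error of (9) in the regime of Theorem 3(a).

### B. Performance Comparison

The integer program ACOCP of [1] maximizes (2) with $X_{fi}$ replaced by $\mathbb EX_{fi}$, subject to (1) and $x_{fi}\le S_f$. MAUU visits the users once, in index order. It gives each user the best content available from the remaining segments.

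**Theorem 4.** For all $n\ge2$, $C\ge1$, and $\varepsilon>0$, and any prices $\delta_{\rm N}>\delta_{\rm D}\ge0$, there is an instance of $\mathrm{COCP}(1,n,C)$ with $\Gamma^*>0$ on which

$$
\Gamma(x^{\rm ACOCP})\le\Big(1-\big(1-\tfrac1n\big)^n+\varepsilon\Big)\Gamma^*,\qquad \Gamma(x^{\rm MAUU})\le\varepsilon\,\Gamma^*.
$$

*Proof:* There is one file, with $S_f=1$ and $n_f=n$. The first $n$ users meet nobody. The other users are $n$ groups of $Q$ requesters, $n$ public helpers, and $n$ private helpers. A public helper meets each requester at least once with probability $1/n$. Each group has one private helper, which meets each of its members with probability $1-\tau$. There are no other contacts.

Using all private helpers shows that $\Gamma^*\ge(1-\tau)(\delta_{\rm N}-\delta_{\rm D})nQ$. MAUU gives one segment to each of the first $n$ users and exhausts the pool. Its gain is $n\delta_{\rm N}$.

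In the ACOCP objective, using all public helpers has value at least $(\delta_{\rm N}-\delta_{\rm D})nQ$. In any placement, a requester with an empty cache contributes at most $(\delta_{\rm N}-\delta_{\rm D})\mathbb EX_{fi}$. There are at most $4n$ other users, each contributing at most $\delta_{\rm N}$. Any placement that omits a public helper therefore has value at most $(\delta_{\rm N}-\delta_{\rm D})(n-\tau)Q+4n\delta_{\rm N}$.

For large $Q$, ACOCP thus selects the public helpers. Its true gain is

$$
nQ\Big[\delta_{\rm N}\Big(1-\big(1-\tfrac1n\big)^n\Big)-\delta_{\rm D}\Big]+n\delta_{\rm N}.
$$

The bracket is at most $(\delta_{\rm N}-\delta_{\rm D})(1-(1-1/n)^n)$. Taking $\tau$ small and then $Q$ large proves both claims. $\square$

For example, take $S=1$, $C=100$, and any fixed $n\ge2$. Theorem 2(a) guarantees at least $96\%$ of the optimal gain. ACOCP cannot guarantee more than $75\%$, and MAUU has no positive guarantee.

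A loss of $\beta$ in gain means $\mathbb E\Delta(x)-\Delta^*\le\beta(\Delta(0)-\Delta^*)$. This becomes a cost ratio in the setting simulated in [1], where $P_{fi}=P_f$ and $n_f\le\alpha S_f$ with $\alpha<U$. Every needed segment that is not stored locally costs at least $\delta_{\rm D}$, so $\Delta^*\ge\delta_{\rm D}(1-\alpha/U)\sum_fP_fS_f$. For $\delta_{\rm D}>0$, it follows that

$$
\frac{\mathbb E\Delta(x)}{\Delta^*}\le1+\frac{\beta\,\delta_{\rm N}}{\delta_{\rm D}(1-\alpha/U)}.
$$

### C. Algorithm Scalability

Algorithm 1 runs in time $U^{O(n)}$ times a polynomial in the input size, so it is meant for short codes. Some restriction on $n$ is unavoidable. If $n$ is part of the input and $\delta_{\rm D}=0$, a single file with $S_f=1$ already encodes maximum coverage: sets become helpers, and elements become replicated requesters. By [11], a loss below $1/e$ by any constant is then NP-hard to achieve, whatever the cache size.

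## VII. Conclusions

With bounded segment pools, the approximability of the caching gain in COCP is governed by the cache size. For fixed $S$, and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the optimal loss has order $\sqrt{\min(n,C)}/C$ for large $n$ and $C$. It is asymptotic to $\sqrt{S/(2\pi C)}$ as $C$ and $n/C$ grow.

Three questions remain open. The constant $K$ in Theorem 1 is very large, so the theorem does not determine the threshold for small caches. The two bounds in Theorem 3(b) differ by a factor of order $\sqrt S$. Finally, a smaller loss may be achievable when all users share one popularity distribution.

## Appendix A: Proof of Lemma 2

Put $\theta=\xi\zeta/2$ and $g=\lceil14k/(\xi^2\theta^4)\rceil$. Choose an integer

$$
K_0>\max\Big\{g,\ \xi^{-2},\ \frac{g^2\theta^2k\ln q'}{2\xi^2}\Big\}.
$$

For $m\ge K_0$, choose $\gamma$ so that each class $\gamma^{-1}(h)$ has size $m_h\le2m/g$. Fix an array $(b_{t,s})$, and let $\omega$ be a uniformly random map. For $h\in[g]$ and $z\in\mathbb Z_k$, put

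$$
Y_h(z)=\big|\{(t,s):\ \gamma(t)=h,\ \omega(t,b_{t,s})+z=s\}\big|-m_h.
$$

Then $L(\omega,c)-m=\sum_hY_h(c_h)$.

For $b\in[q']$, let $I_{t,b}=\{s:b_{t,s}=b\}$. Row $t$ contributes $\sum_b\mathbf 1[\omega(t,b)+z\in I_{t,b}]$ to the count. These indicators are independent over the pairs $(t,b)$, and their means sum to one in each row. Thus $Y_h(z)$ is a centered sum of independent Bernoulli variables, with variance at most $m_h$. Consequently,

$$
\mathbb EY_h(z)^4\le3m_h^2+m_h\le14(m/g)^2.
$$

Call $\omega$ *smooth* if $|Y_h(z)|\le\theta\sqrt m$ for all $h,z$. Markov's inequality and a union bound give

$$
\Pr(\omega\text{ is not smooth})\le\frac{14k}{g\theta^4}\le\xi^2. \tag{12}
$$

For fixed $c$, the variable $Y=L(\omega,c)-m$ is also a centered sum of independent Bernoulli variables. A row with distinct entries contributes variance $1-\xi$, so

$$
(1-\xi)\nu m\le\operatorname{Var}Y\le m.
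$$

We use the mean central limit theorem [15]. It states that, for independent centered variables $Z_i$ with total variance $\sigma^2>0$, the Wasserstein distance between $\sigma^{-1}\sum_iZ_i$ and a standard normal variable is at most $\sigma^{-3}\sum_i\mathbb E|Z_i|^3$. Our summands are bounded by one in absolute value, and $z\mapsto z^+$ is 1-Lipschitz. Therefore

$$
\mathbb EY^+\ge\sqrt{\frac{\operatorname{Var}Y}{2\pi}}-1\ge\sqrt m\Big(\frac\nu{\sqrt{2\pi}}-2\xi\Big).
$$

The last step uses $\sqrt{(1-\xi)\nu}\ge(1-\xi)\nu$ and $\xi\sqrt m\ge1$. By (12) and the Cauchy–Schwarz inequality, the maps that are not smooth contribute at most $\xi\sqrt m$ to $\mathbb EY^+$.

Define

$$
\Phi(\omega)=\frac{\mathbf 1[\omega\text{ is smooth}]}{k^g\sqrt m}\sum_c\big(L(\omega,c)-m\big)^+.
$$

Then $0\le\Phi\le g\theta$ and $\mathbb E\Phi\ge\nu/\sqrt{2\pi}-3\xi$.

Draw the $K_0m$ maps of $\Omega$ independently. By Hoeffding's inequality, the average of $\Phi$ over $\Omega$ falls below $\mathbb E\Phi-\xi$ with probability at most

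$$
\exp\Big(-\frac{2K_0m\xi^2}{g^2\theta^2}\Big)<(q')^{-km}.
$$

There are $(q')^{km}$ arrays. Hence some list $\Omega$ has average $\Phi$ at least $\nu/\sqrt{2\pi}-4\xi$ for all arrays simultaneously. Fix this list. Given an array, set

$$
p(\omega,c)=\mathbf 1[\omega\text{ is smooth}]\cdot\min\Big\{1,\frac{(L(\omega,c)-m)^+}{\xi\sqrt m}\Big\}.
$$

For smooth $\omega$, changing one coordinate of $c$ changes $L$ by at most $2\theta\sqrt m$, and so changes $p$ by at most $2\theta/\xi=\zeta$. For other $\omega$, the price is identically zero. This proves property 1.

Pointwise, we also have

$$
p\cdot(L-m)\ge\mathbf 1[\omega\text{ is smooth}]\,(L-m)^+-\xi\sqrt m.
$$

Averaging proves property 2. $\square$

## Appendix B: Proof of Theorem 2(b)

Assume $41\sqrt{nS}<C$, since otherwise the empty placement suffices.

We use the Gram–Schmidt walk [9]. Given vectors $v_r$ of Euclidean norm at most one, it produces in polynomial time random signs $\chi_r$ such that $Y=\sum_r\chi_rv_r$ satisfies $\mathbb E\exp\langle\theta,Y\rangle\le\exp(20\|\theta\|^2)$ for all $\theta$. Expanding at $\theta=0$ gives

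$$
\mathbb EY=0,\qquad\mathbb E\langle\theta,Y\rangle^2\le40\|\theta\|^2. \tag{13}
$$

Take an optimal solution of (9), and let $\ell_0=\lceil\log_2(CF(U+1)^n)\rceil$. Round the variable of each nonzero configuration down to a multiple of $2^{-\ell_0}$, and give the remainder to the zero configuration. The solution stays feasible. Each configuration is a feasible placement on its own, so $\Gamma_f(y)\le\Gamma^{\rm LP}$. The objective therefore drops by at most $\Gamma^{\rm LP}/C$.

For $\ell=\ell_0,\dots,1$, perform the following step. At its start, all variables are multiples of $2^{-\ell}$. Within each file, the number of odd multiples is even, so they can be paired. For a pair $r$ with configurations $y,y'$, define

$$
v_r=\frac1{\sqrt2}\Big(\mathbf e_r,\ \frac{y-y'}{\sqrt{2nS}}\Big),
$$

where $\mathbf e_r$ is a standard basis vector indexed by the pair. Since $\|y-y'\|^2\le\|y\|^2+\|y'\|^2\le2nS$, we have $\|v_r\|\le1$. Run the walk on the pairs of all files together. For each pair, add $\chi_r2^{-\ell}$ to $z_{fy}$ and subtract it from $z_{fy'}$.

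The variables remain nonnegative, sum to one for each file, and become multiples of $2^{-(\ell-1)}$. By (13), they form a martingale. After the last step, each file has selected one configuration, with the probabilities given by the initial rounded solution.

We need two variance bounds. Let $\bar\Lambda_j$ be the total size offered to user $j$. By (13), applied to the second part of the vectors, step $\ell$ contributes variance at most $160nS\cdot4^{-\ell}$. Hence

$$
\operatorname{Var}\bar\Lambda_j\le160nS/3. \tag{14}
$$

Next fix $j,v$, and write $\Lambda=\Lambda_j(v)$ and $\mu=\mu_j(v)$. Then $\Lambda$ is the final value of a linear form $\sum h_{fy}z_{fy}$ with $0\le h_{fy}\le S$. By (13), applied to the first part of the vectors, its conditional variance in step $\ell$ is at most

$$
80\cdot4^{-\ell}\sum_{(f,y)\text{ paired}}h_{fy}^2\ \le\ 80\cdot2^{-\ell}S\sum_{f,y}h_{fy}z_{fy}.
$$

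Here we used that every paired variable is at least $2^{-\ell}$. Taking expectations and summing over $\ell$ gives

$$
\operatorname{Var}\Lambda\le80S\mu. \tag{15}
$$

If $\mu\ge C_j/2$, we use $\Lambda\le\bar\Lambda_j$, $\mathbb E\bar\Lambda_j\le C_j$, and (14) to get

$$
\mathbb E(\Lambda-C_j)^+\le\tfrac12\sqrt{\operatorname{Var}\bar\Lambda_j}\le\frac{8\sqrt{nS}}C\,\mu.
$$

If $\mu<C_j/2$, we use (15) and the inequality $(z-a)^+\le z^2/(4a)$ for $a>0$ to get

$$
\mathbb E(\Lambda-C_j)^+\le\frac{\operatorname{Var}\Lambda}{4(C_j-\mu)}\le\frac{40S}C\,\mu.
$$

Since $S\le n$, condition (11) holds with $\beta=40\sqrt{nS}/C$. By Lemma 4, the total relative loss is at most

$$
\frac1C+\frac{S-1}C+\frac{40\sqrt{nS}}C\le\frac{41\sqrt{nS}}C.\qquad\square
$$
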